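# Superalgebraic Convergence of a Control Reduced Dual Interior Point Method for Elliptic Optimal Control with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear-quadratic elliptic control problem with distributed control and a pointwise state bound, with smooth domain and coefficients, in dimension at most three. We construct a method in function space that, for small $\varepsilon$, finds a strictly feasible pair within distance $\varepsilon$ of the solution after
$$\exp\big(O((\ln\varepsilon^{-1})^{2/3}(\ln\ln\varepsilon^{-1})^{1/3})\big)$$
exactly solved Newton systems. Thus the error decays faster than any power of the number of systems. Nothing is assumed about the active set. The bound is asymptotic and counts linear PDE solves, not arithmetic operations.

**AMS MSC:** 90C51, 49M15, 49M41

**Keywords:** interior point methods in function space, state constraints, iteration complexity

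## 1 Introduction

The main expense of an interior point method in optimal control is the solution of linearized optimality systems. For pure state constraints it is hard to say how many are needed. Schiela [13, Theorem 5.6] proved for an elliptic model problem that the control reduced method with a rational barrier converges for some sequence of barrier parameters $\mu_k$, with error $O(\sqrt{\mu_k})$ in $H^2\times L_2$. That theorem gives no rate in $k$.

For the same problem and the same norms, we construct a method whose error after $k$ Newton systems is at most
$$\exp\big(-c_0(\ln k)^{3/2}(\ln\ln k)^{-1/2}\big)$$
for large $k$ (Theorem 5.4). This is $o(k^{-q})$ for every $q$. Each system has the control reduced form of [13], and only its diagonal block and right hand side are chosen differently. The algorithm itself differs from that of [13]. It keeps the multipliers strictly positive, and it makes the state strictly feasible by a final shift.

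The barrier approach was developed further in [14, 15]. Linear convergence is known for a fixed Lavrentiev regularization [12]. The closest complexity results are those of Kruse and Ulbrich [8], who apply self-concordance to a smoothed constraint and estimate the smoothing error. Azmi and De Marchi [2] bound the number of proximal gradient steps in a barrier method under additional assumptions on the iterates. For discretized convex variational problems, Loisel [9] obtains polylogarithmic Newton counts under regularity hypotheses. For the unregularized state constrained problem in function space we know of no earlier bound that grows more slowly than every power of $1/\varepsilon$.

Several of our tools have precedents.

- The multiplier update is of nonlinear rescaling type [11]. Counting how often a constraint can have its weight raised goes back to Clarkson [3].
- Section 3 is modelled on the finiteness principles of Fefferman, Israel and Luli [6] and their repeated use of Helly's theorem.
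- The subproblems are solved by iterative refinement [1] and thresholded reweighting [5], with weights related to Lewis weights [4].
- Localization by exponential decay is as in [10]. Recursions with few levels and a logarithmic loss per level are familiar from flow algorithms [7].

The new steps are Propositions 3.1 and 4.3 and their use in bounding the number of Newton systems.

Section 2 fixes the setting and provides localization tools. Section 3 shows that a family of states, most of which are nearly feasible at each point, has a nearly feasible state close to it. Section 4 solves the smooth subproblems. Section 5 contains the algorithm and the main theorem.

## 2 Basic Duality and Localization Results

The model problem is
$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\qquad\text{s.t.}\quad Ly=u,\quad y\ge0. \tag{1}$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and smooth, $\alpha>0$, and $y_d\in L_2(\Omega)$. The operator $Ly=-\operatorname{div}(a\nabla y)+cy$ has smooth coefficients on $\overline\Omega$, with $a$ symmetric and uniformly positive definite, $c\ge0$ and $c\not\equiv0$. The boundary condition is $\partial_ay+\beta y=0$, where $\partial_a$ is the conormal derivative and $\beta\ge0$ is smooth.

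Let $Y$ be the space of $H^2$-functions satisfying the boundary condition. Then $L:Y\to L_2$ is an isomorphism and $Y\hookrightarrow C^{1/2}(\overline\Omega)$. We write $(\cdot,\cdot)$ for the $L_2$-product and equip $Y$ with
$$\langle y,v\rangle=(y,v)+\alpha(Ly,Lv).$$
Its norm $\|\cdot\|$ is equivalent to the $H^2$-norm, and $\|\cdot\|_*$ is the dual norm. Let $J(y)$ be the objective with $u=Ly$, and let $(y_*,u_*)$ be the solution of (1).

Near $\partial\Omega$ we use coordinates $(x',x_d)$, where $x'\in\partial\Omega$ and $x_d$ runs along the inward conormal, so that $\partial_a=-\partial/\partial x_d$ on $\partial\Omega$. Cutting off the exponent of $\exp(\beta(x')x_d)$ gives a smooth Slater point $\breve y\in Y$ with $\breve y\ge1$.

**Definition 2.2.** A *Newton system* is the problem of finding, for given $0\le D\in L_\infty(\Omega)$ and $f\in Y^*$, the function $z\in Y$ with
$$\langle z,v\rangle+(Dz,v)=f(v)\qquad\forall v\in Y.$$

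With $\lambda=\alpha Lz$ this reads
$$\begin{pmatrix}I+D&L^*\\ L&-\alpha^{-1}\end{pmatrix}\begin{pmatrix}z\\ \lambda\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},$$
which is the form of the Jacobian in [13, (11)].

For $m\in L_2$ let $y_m$ minimize $J(y)-(m,y)$, so that $\langle y_m,v\rangle=(y_d+m,v)$ for all $v\in Y$. The dual gap is $\Delta(m)=J(y_*)-J(y_m)+(m,y_m)$. Expanding the quadratic functionals gives
$$\Delta(m)=\min_{y\in Y,\,y\ge0}\big\{\tfrac12\|y-y_m\|^2+(m,y)\big\}, \tag{2}$$
$$\Delta(m')=\Delta(m)+(m'-m,y_m)+\tfrac12\|y_{m'}-y_m\|^2. \tag{3}$$
The minimum in (2) is attained at $y_*$. Hence $\|y_m-y_*\|^2\le2\Delta(m)$ if $m\ge0$.

All parameters of the method derive from one small number $\mu>0$:
$$\Lambda=\ln\frac1\mu,\quad n=\Big\lceil\Big(\frac{\Lambda}{\ln\Lambda}\Big)^{1/3}\Big\rceil,\quad \gamma=\frac1n,\quad R=\mu^{-3/n},\quad h_j=R^{-j},\quad T=\lceil R^2\rceil .$$
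Thus $h_n=\mu^3$ and $\mu^\gamma=R^{-1/3}$. Constants $C$ depend only on the data in Assumption 2.1. *All statements below are made for $\mu$ below a threshold that depends only on these data.* For every fixed $C$ we may then use
$$\Lambda^{n^2}\le R^3,\qquad \Lambda^C\le2^n,\qquad \Lambda^{Cn}\le R,\qquad R^C\le1/\mu. \tag{4}$$
The first inequality follows from $n^3\ln\Lambda\le8\Lambda$.

For $0<h\le1$ put $\|z\|_h^2=\|z\|^2+h^{-4}\|z\|_{L_2}^2$ and
$$I_h(z,U)=\sum_{i=0}^2h^{2i-4}\|\nabla^iz\|_{L_2(U)}^2 .$$
By interpolation, $\|z\|_h^2$ and $I_h(z,\Omega)$ are equivalent uniformly in $h$. A *cutoff of scale $h$* is a smooth $\chi:\overline\Omega\to[0,1]$ with $\partial_a\chi=0$ on $\partial\Omega$ and $|\nabla^i\chi|\le Ch^{-i}$ for $i=1,2$. It satisfies $\chi Y\subset Y$ and $\|\chi z\|_h\le C\|z\|_h$.

**Lemma 2.3.** For $0\le j\le n$ there is a finite family $\mathcal Q_j$ of relatively open *patches* $Q$, with enlargements $Q\subset Q^+\subset\overline\Omega$, such that the following holds with $h=h_j$.

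(i) $\operatorname{diam}Q^+\le Ch$ and $|Q|\ge h^d/C$. A ball of radius $r\ge h$ meets at most $C(r/h)^d$ of the sets $Q^+$.

(ii) There are cutoffs $\chi_Q$ of scale $h$, supported in $Q$, with $\sum_Q\chi_Q=1$.

(iii) There are a space $P_Q$ of continuous functions on $Q$ and a linear map $p_Q:Y\to P_Q$. We have $\dim P_Q\le4$ and $\|p\|_{L_\infty(Q)}\le Ch^{-d/2}\|p\|_{L_2(Q)}$ on $P_Q$. For each $v\in Y$ there is $z\in Y$ with
$$v=p_Qv+z\ \text{ on }Q,\qquad \|z\|_h^2\le C_0\|v\|_{H^2(Q^+)}^2 .$$

For $j=0$ we take the single patch $\overline\Omega$, with $\chi_Q=1$ and $P_Q=\{0\}$.

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. Cover the collar $\{x_d\le C_1h\}$ by coordinate cylinders $B'(x',2C_1h)\times[0,2C_1h)$, whose centres form a maximal $C_1h$-separated subset of $\partial\Omega$. Cover the rest by balls of radius $h$, centred in a maximal $h/2$-separated subset of it. Let $Q^+$ be the doubled set, and fix $C_1$ so that the doubled balls stay away from $\partial\Omega$. This gives (i).

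Take bump functions that are supported in $Q$, equal one on the halved set, and have product form on cylinders. They are independent of $x_d$ near $\partial\Omega$. Division by their sum gives (ii).

For (iii) put $g=v/\breve y$. On a ball, Poincaré's inequality gives an affine function $q$, depending linearly on $g$, with
$$I_h(g-q,Q^+)\le C\|v\|^2_{H^2(Q^+)}.$$
On a cylinder, $\partial g/\partial x_d$ vanishes on the base, so its $L_2(Q^+)$-norm is at most $Ch\|g\|_{H^2(Q^+)}$. The same estimate therefore holds with $q$ affine in local coordinates for $x'$ and independent of $x_d$. Set $p_Qv=\breve yq$ and $z=\zeta\breve y(g-q)$, where $\zeta$ is a cutoff of scale $h$ that is supported in $Q^+$ and equals one on $Q$. The inequality on $P_Q$ follows by scaling. □

Problems that belong to different patches can share their Newton systems.

**Lemma 2.4.** Fix $j$ and $h=h_j$. For each $Q\in\mathcal Q_j$ let $0\le D_Q\in L_\infty$ vanish outside $Q$, and let $f_Q\in Y^*$ annihilate all functions that vanish on $Q$. Assume $\|D_Q\|_{L_1},\|f_Q\|_*\le\mu^{-10}$. Let $z_Q$ solve the Newton system with data $(h^{-4}+D_Q,f_Q)$. Then $C\Lambda^6$ Newton systems suffice to compute all restrictions $z_Q|_Q$, with errors at most $\exp(-\Lambda^2/C)$ in $H^2(Q)$ and $L_\infty(Q)$.

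*Proof.* Fix $Q$ and write $z=z_Q$. Let $U_k=\{\operatorname{dist}(\cdot,Q)>kC_2h\}$, where $C_2h$ exceeds all patch diameters. Let $\chi$ be the sum of those $\chi_{Q'}$ whose patch meets $U_{k+1}$. Then $\chi=1$ on $U_{k+1}$, and $\chi$ is supported in $U_k$. Testing with $\chi z$ gives $\langle z,\chi z\rangle_h=0$. Hence
$$I_h(z,U_{k+1})\le C\|\chi z\|_h^2=-C\langle(1-\chi)z,\chi z\rangle_h\le C\,I_h(z,U_k\setminus U_{k+1}).$$
So $I_h(z,U_k)$ decays geometrically in $k$. By the scaled Sobolev inequality, $z_Q$ is at most $\exp(-\Lambda^2/C)$ in both norms on each patch at distance at least $\Lambda^2h$ from $Q$. Here and below, fixed powers of $1/\mu$ are absorbed by enlarging $C$.

Split $\mathcal Q_j$ into $C\Lambda^{6}$ classes of patches at mutual distance at least $\Lambda^2h$. For each class, let $\tilde z$ solve the system with data $(h^{-4}+\sum D_Q,\sum f_Q)$. Then $\tilde z-\sum z_Q$ solves the same system with right hand side $-\sum_{Q\ne Q'}D_{Q'}z_Q$, whose dual norm is at most $\exp(-\Lambda^2/C)$. On $Q$ the terms $z_{Q'}$ with $Q'\neq Q$ are equally small. Hence $\tilde z|_Q$ is the required approximation. □

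## 3 Uniform Bounds for Feasible Selections

If most members of a family of functions are nonnegative at each point, then so is their pointwise median. The median need not lie in $H^2$, and the next result provides a substitute. It is used only in the analysis.

Recall Helly's theorem: finitely many convex sets in $\mathbb R^N$ have a common point if every subfamily of at most $N+1$ of them does.

**Proposition 3.1.** Let $y_1,\dots,y_T\in Y$. Suppose that for each $Q\in\mathcal Q_n$ fewer than $5^{-n}T$ indices $k$ satisfy $\inf_Qy_k<-2\mu$. Then there is $\bar y\in Y$ with
$$-2\mu\le\bar y\le\max_ky_k,\qquad \|\bar y-y_1\|^2\le R^8\sum_k\|y_k-y_1\|^2 .$$

*Proof.* Let $Z$ be the convex hull of the $y_k$. Define convex sets
$$Z_Q=\{y\in Z:\ y\ge-2\mu\text{ on }Q\}\qquad(Q\in\mathcal Q_n),$$
$$Z_Q=\{y\in Z:\ p_Qy\in p_Q(Z_{Q'})\ \ \forall Q'\in\mathcal Q_{j+1}\}\qquad(Q\in\mathcal Q_j,\ j<n).$$

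We claim that any $5^j$ sets of level $j$ have a common point. For $j=n$, one of the $y_k$ is such a point by the hypothesis. For $j<n$, combine the maps $p_Q$ of the given patches into one linear map $p$. Its range has dimension at most $4\cdot5^j$. By induction, any $5^{j+1}\ge4\cdot5^j+1$ of the sets $p(Z_{Q'})$, $Q'\in\mathcal Q_{j+1}$, intersect. By Helly's theorem all of them contain a point $py$ with $y\in Z$. This $y$ lies in each of the given sets, which proves the claim.

In particular all $Z_Q$ are nonempty. We can therefore assign to each sequence $Q_1\in\mathcal Q_1,\dots,Q_j\in\mathcal Q_j$ an element $y_{Q_1\dots Q_j}\in Z_{Q_j}$ such that
$$p_{Q_j}\,y_{Q_1\dots Q_{j+1}}=p_{Q_j}\,y_{Q_1\dots Q_j}.$$
To the empty sequence we assign $y_1$, with $Q_0=\overline\Omega$. Put
$$\bar y_j=\sum_{Q_1,\dots,Q_j}\chi_{Q_1}\cdots\chi_{Q_j}\,y_{Q_1\dots Q_j},\qquad \bar y=\bar y_n .$$
The pointwise bounds hold because the coefficients form a partition of unity.

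The difference $\bar y_{j+1}-\bar y_j$ is a sum of terms $\chi v$, where $\chi=\chi_{Q_1}\cdots\chi_{Q_{j+1}}$, $v\in Z-Z$ and $p_{Q_j}v=0$. Since the scales decrease geometrically, $\chi$ is a cutoff of scale $h_{j+1}$ with a constant independent of $j$. With $z$ from Lemma 2.3(iii) we have $\chi v=\chi z$, and so
$$\|\chi v\|^2\le CR^4\|z\|_{h_j}^2\le CR^4\sum_k\|y_k-y_1\|^2_{H^2(Q_j^+)} .$$
At most $C^{j+1}$ terms overlap at any point, and at most $C^{j+1}R^d$ nonzero terms share the same $Q_j$. Hence
$$\|\bar y_{j+1}-\bar y_j\|^2\le C^nR^7\sum_k\|y_k-y_1\|^2 .$$
Since $\bar y_0=y_1$ and $n^2C^n\le R$, the assertion follows. □

## 4 Subproblems with Power-Type Gradients

Let
$$\varphi(x)=\frac{(\mu^2+x^2)^{(1+\gamma)/2}-\mu^{1+\gamma}}{1+\gamma}.$$
Then $\varphi'(x)=x(\mu^2+x^2)^{(\gamma-1)/2}$, and
$$|\varphi'(x)|\le|x|^\gamma,\qquad \varphi'(\mu)\ge\tfrac12\mu^\gamma,\qquad \gamma\le\varphi''(x)\,(\mu^2+x^2)^{(1-\gamma)/2}\le1. \tag{5}$$
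We call a weight $w\in C(\overline\Omega)$ *admissible* if $w\ge\mu$ and $\int w\le\Lambda$. In this section $w$ is a fixed admissible weight, and we minimize the strongly convex functional
$$E(y)=J(y)-(w,y)+\tfrac14\int_\Omega w\,\varphi(y)\,dt .$$
If $E(y)\le E(0)$, then $\frac12\|y\|^2\le(y_d+w,y)$. With (4) and (5) this gives
$$\|y\|\le C\Big(1+\int w\Big)\le C\Lambda,\qquad|\varphi'(y)|\le2. \tag{6}$$

We fix such a $y$ and construct a descent step from it. Put $r=-E'(y)$, so that $\|r\|_*\le C\Lambda$, and $b=(\mu^2+y^2)^{1/2}\in[\mu,1/\mu]$. For functions $v$ and $s\ge0$ define
$$\rho(v)=v^2\max(b,|v|)^{\gamma-1},\qquad D_s=w\max(b,s)^{\gamma-1},$$
$$W_Q(v)=\int_Qw\rho(v)\,dt,\qquad F(v)=\|v\|^2+W_\Omega(v).$$
The function $\rho$ increases with $|v|$, and $D_s$ decreases with $s$. For $0<\theta\le1$,
$$\rho(\theta v)\le\theta^{1+\gamma}\rho(v),\qquad D_{\theta s}\le\theta^{-1}D_s,\qquad w\rho(v)\le D_sv^2+w\rho(s). \tag{7}$$
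The last inequality follows by distinguishing $|v|\le s$ from $|v|>s$. Moreover,
$$\tfrac{\gamma}{16}F(v)\le E(y+v)-E(y)+r(v)\le2F(v). \tag{8}$$

To see (8), let $\Theta=\varphi(y+v)-\varphi(y)-\varphi'(y)v$. By (5), $\Theta\ge\frac\gamma2v^2(b+|v|)^{\gamma-1}\ge\frac\gamma4\rho(v)$. Where $|v|\le b/2$, the upper bound on $\varphi''$ gives $\Theta\le\rho(v)$. Elsewhere $\Theta\le2|v|(3|v|)^\gamma\le8\rho(v)$.

By (8) we need a direction for which $r$ is large compared with $F$. We obtain it from a Newton system with diagonal $D_s$, where the function $s$ is built from fine to coarse patches.

For $Q\in\mathcal Q_j$ let $V_Q=P_Q\times Y\times\mathbb R$. For $x=(p,z,\xi)\in V_Q$ and $0\le s\le1/\mu$ put
$$[x]=p+z\ \text{ on }Q,\qquad N(x)=\|z\|_{h_j}^2+\xi^2,\qquad |x|_s^2=N(x)+\int_QD_s[x]^2\,dt,$$
$$\Phi x=\big(p,\ r(\chi_Qz)+\mu^{20}\xi\big).$$
The variable $\xi$ only serves to keep a Gram matrix away from singularity. Since $D_s\ge\mu^2$,
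$$|x|_s^2\ge\tfrac12\mu^2\|p\|^2_{L_2(Q)}, \tag{9}$$
and $|\cdot|_s$ is a Hilbert norm. The map $\Phi$ is onto $P_Q\times\mathbb R$, so the orthogonal complement $U_s$ of its kernel has dimension at most five.

Let $\mathcal E$ be the set of numbers $2^i\mu^{15}\le1/\mu$, $i=0,1,\dots$, which we call *budgets*. For $e\in\mathcal E$ and an orthonormal basis $(x_i)$ of $U_s$ define on $Q$
$$\kappa_s=\Big(e\sum_i[x_i]^2\Big)^{1/2}=\max\{|[x]|:\ x\in U_s,\ |x|_s^2\le e\}.$$

**Algorithm 4.1.** For $j=n,\dots,0$, all $Q\in\mathcal Q_j$ and all $e\in\mathcal E$:

1. If $j=n$, let $\hat s=1/\mu$. Otherwise let $\hat s$ be the pointwise maximum of the functions $s_{Q',e'}$, extended by zero, with $Q'\in\mathcal Q_{j+1}$ and $e'\le e$.
2. Let $s_0=\theta\hat s$ on $Q$, with the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ such that $W_Q(\theta\hat s)\le e$.
3. For $k=0,\dots,T-1$, compute $\tilde\kappa\le1/\mu$ with $|\tilde\kappa-\min(\kappa_{s_k},1/\mu)|\le\mu$. Put $s_{k+1}=\tilde\kappa$ on $B_k=\{\tilde\kappa>2\max(b,s_k)\}$ and $s_{k+1}=s_k$ elsewhere.
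4. Put $s_{Q,e}=s_T$.

Finally, for each $e\in\mathcal E$ and $s=s_{\overline\Omega,e}$, let $\delta_e$ maximize $r$ on $\{z\in Y:\|z\|^2+(D_sz,z)\le25e\}$.

Each $\delta_e$ is a multiple of the solution of one Newton system. Step 3 is carried out as follows. Let $(p_i)$ be an $L_2(Q)$-orthonormal basis of $P_Q$. Let $z_i$ and $z_r$ solve the Newton systems with diagonal $h_j^{-4}+1_QD_s$ and right hand sides $-1_QD_sp_i$ and $r(\chi_Q\,\cdot)$, respectively. The vectors $(p_i,z_i,0)$ and $(0,z_r,\mu^{20})$ are orthogonal to $\ker\Phi$ and form a basis of $U_s$. Their Gram matrix is block diagonal, with entries
$$\int_QD_s(p_i+z_i)p_l\,dt\qquad\text{and}\qquad r(\chi_Qz_r)+\mu^{40}.$$
By (9) its eigenvalues are at least $\mu^{40}$.

Only values on $Q$ enter $\kappa_s$, and all quantities involved are bounded by fixed powers of $1/\mu$. Lemma 2.4 applies, since $\|D_s\|_{L_1}\le\Lambda/\mu$ and $h_j\ge\mu^3$. It therefore yields $\kappa_s$ up to an error $\mu$ on all patches of a level at once. As $|\mathcal E|\le C\Lambda$, Algorithm 4.1 needs at most $Cn\Lambda^7T\le R^3/2$ Newton systems.

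**Lemma 4.2.** The function $s=s_{Q,e}$ satisfies $W_Q(s)\le161\Lambda e$. Suppose further that $x\in V_Q$ satisfies
$$|[x]|\le1/\mu,\qquad N(x)+W_Q([x])\le e,\qquad |x|_{s_0}^2\le\Lambda^2R^3e. \tag{10}$$
Then there is $\tilde x\in V_Q$ with $\Phi\tilde x=\Phi x$ and $|\tilde x|_s^2\le25e$.

*Proof.* Write $S_k=\max(b,s_k)\in[\mu,1/\mu]$ and $D_k=D_{s_k}$. Then
$$\mu^2D_0\le D_{k+1}\le D_k,\qquad D_{k+1}\le\tfrac34D_k\ \text{ on }B_k .$$
For an orthonormal basis $(x_i)$ of $U_{s_k}$ put $\tau_k=\sum_i\int_{B_k}D_k[x_i]^2$.

Consider the quadratic forms $q_k(\pi)=\min\{|x'|_{s_k}^2:\Phi x'=\pi\}$ on $P_Q\times\mathbb R$. The vectors $\Phi x_i$ are orthonormal for $q_k$, and
$$q_{k+1}(\Phi x_i)\le1-\tfrac14\int_{B_k}D_k[x_i]^2 .$$
Hadamard's inequality gives $\det q_{k+1}\le\exp(-\tau_k/4)\det q_k$. On the other hand $q_T\ge\mu^2q_0$, so $\det q_T\ge\mu^{10}\det q_0$. Hence
$$\sum_k\tau_k\le40\Lambda .$$
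On $B_k$ we have $\tilde\kappa>2\mu$, so $\tilde\kappa\le2\kappa_{s_k}$ and $w\rho(\tilde\kappa)\le4D_k\kappa_{s_k}^2$. Thus $W_Q(s_{k+1})\le W_Q(s_k)+4e\tau_k$, which proves the first assertion.

For the second, let $\eta_k=\int_{B_k}D_k[x]^2\le4\int_Q(D_k-D_{k+1})[x]^2$. Then $\sum\eta_k\le4\Lambda^2R^3e$, and by the Cauchy–Schwarz inequality
$$\sum_k(e\tau_k\eta_k)^{1/2}\le(160\Lambda^3R^3)^{1/2}e\le Te .$$
Fix $k$ with $(e\tau_k\eta_k)^{1/2}\le e$. Let $\tilde x$ be the $|\cdot|_{s_k}$-orthogonal projection of $x$ onto $U_{s_k}$. Then $\Phi\tilde x=\Phi x$. We may assume $\tilde x\ne0$ and put $\psi=\sqrt e\,\tilde x/|\tilde x|_{s_k}$, so that $|[\psi]|\le\kappa_{s_k}$.

We claim that outside $B_k$
$$D_k\,|[\psi][x]|\le D_k[\psi]^2+3w\rho([x]).$$
This is clear where $|[x]|\le|[\psi]|$. At the other points $|[\psi]|\le\min(\kappa_{s_k},1/\mu)\le3S_k$, so $D_k\le3w\max(b,|[\psi]|)^{\gamma-1}$. The claim follows there because $\sigma\mapsto\sigma\max(b,\sigma)^{\gamma-1}$ is increasing.

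On $B_k$ we use the Cauchy–Schwarz inequality. Altogether,
$$\sqrt e\,|\tilde x|_{s_k}=\langle\psi,x\rangle_{s_k}\le|\psi|_{s_k}^2+N(x)+3W_Q([x])+(e\tau_k\eta_k)^{1/2}\le5e .$$
Since $|\tilde x|_s\le|\tilde x|_{s_k}$, the proof is complete. □

The factor $R^3$ in (10) affects the number of reweightings but not the bound for $\tilde x$. For this reason it does not accumulate over the levels.

**Proposition 4.3.** Let $v\in Y$ satisfy $\|v\|\le C\Lambda$, $r(v)\ge\mu^5$ and $F(v)\le16n\,r(v)$. Then for some $e\in\mathcal E$
$$r(\delta_e)\ge\tfrac12r(v),\qquad F(\delta_e)\le\Lambda^{3n}r(v).$$

*Proof.* Starting from $v_{n+1}=v$, we construct $v_n,\dots,v_0\in Y$. Given $v_{j+1}$ and $Q\in\mathcal Q_j$, let $e_Q$ be the smallest budget with
$$e_Q\ge C_0\|v_{j+1}\|^2_{H^2(Q^+)}+W_Q(v_{j+1})+\sum_{Q'\in\mathcal Q_{j+1},\ Q'\cap Q\ne\emptyset}e_{Q'} .$$
The sum is absent for $j=n$. Estimate (12) below shows inductively that such a budget exists and that $|v_{j+1}|\le1/\mu$.

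Write $v_{j+1}=p+z_Q$ on $Q$ as in Lemma 2.3(iii), and let $x_Q=(p,z_Q,0)$. The first two conditions in (10) hold with $e=e_Q$. We verify the third.

*Case $j=n$.* The oscillation of $v$ on $Q$ is at most $C\Lambda\mu^{3/2}\le\mu$. The constant $\sigma=\inf_Q|v|$ has $W_Q(\sigma)\le e_Q$, so $s_0\ge\sigma/2$. Hence $|v|\le3\max(b,s_0)$ and $D_{s_0}v^2\le3w\rho(v)$. This gives $|x_Q|^2_{s_0}\le3e_Q$.

*Case $j<n$.* At most $CR^3$ patches of level $j+1$ meet $Q$. Lemma 4.2 gives $W_Q(\hat s)\le C\Lambda R^3e_Q$, and so $\theta^{-1}\le C\Lambda R^3$ by (7). By (11) at the previous level, $v_{j+1}$ is a pointwise convex combination of the functions $[\tilde x_{Q'}]$. For $Q'$ meeting $Q$ we have $e_{Q'}\le e_Q$ and thus $\hat s\ge s_{Q',e_{Q'}}$. Therefore
$$\int_QD_{s_0}v_{j+1}^2\le\theta^{-1}\sum_{Q'\cap Q\neq\emptyset}25e_{Q'}\le C\Lambda R^3e_Q ,$$
and (10) follows.

In both cases Lemma 4.2 provides $\tilde x_Q=(p,\tilde z_Q,\tilde\xi_Q)$. We set
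$$v_j=\sum_{Q\in\mathcal Q_j}\chi_Q[\tilde x_Q]=v_{j+1}+\sum_{Q\in\mathcal Q_j}\chi_Q(\tilde z_Q-z_Q)\in Y. \tag{11}$$
We have $\|\chi_Q(\tilde z_Q-z_Q)\|^2\le Ce_Q$. By (7) and Lemma 4.2, $W_Q([\tilde x_Q])\le C\Lambda e_Q$. Bounded overlap and monotonicity of $\rho$ now give
$$F(v_j)\le2F(v_{j+1})+C\Lambda\sum_{Q\in\mathcal Q_j}e_Q .$$

Let $X_j=F(v_j)+\sum_{Q\in\mathcal Q_j}e_Q$ and $X_{n+1}=F(v)$. A patch of level $j+1$ meets at most $C$ patches of level $j$, and a level has at most $C\mu^{-9}$ patches. Hence $\sum_{\mathcal Q_j}e_Q\le CX_{j+1}+C\mu^6$, and $X_j\le C\Lambda(X_{j+1}+\mu^5)$. Since $\mu^5\le r(v)\le C\Lambda^2$, it follows that
$$X_j\le\Lambda^{2n}r(v)\le\mu^{-1/2}. \tag{12}$$

From $\Phi\tilde x_Q=\Phi x_Q$ and $|\tilde\xi_Q|\le5\sqrt{e_Q}$ we obtain
$$|r(v_j)-r(v_{j+1})|\le\mu^{20}\sum_Q|\tilde\xi_Q|\le\mu^{10}.$$
So $r(v_0)\ge r(v)/2$. For $e=e_{\overline\Omega}$ the function $v_0$ lies in the set over which $\delta_e$ maximizes $r$. Hence $r(\delta_e)\ge r(v)/2$. Finally $F(\delta_e)\le25e+161\Lambda e\le\Lambda^{3n}r(v)$ by (7) and (12). □

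**Theorem 4.4 (Solution of the Subproblems).** For an admissible weight, at most $R^{16}$ Newton systems suffice to compute $y\in Y$ with $E(y)\le E(0)$ and $\|E'(y)\|_*\le\mu$.

*Proof.* Let $\theta=\Lambda^{-4n^2}\ge R^{-12}$. Start from $y=0$. In each step run Algorithm 4.1, and pass to a point with the least value of $E$ among $y$ and the points $y+\theta\delta_e$, $e\in\mathcal E$.

Suppose that $G=E(y)-\min E\ge\mu^5$, and let $y+v$ be the minimizer. Then $\|v\|\le C\Lambda$ by (6), and $r(v)\ge G+\frac\gamma{16}F(v)$ by (8). So Proposition 4.3 applies. Since $\theta^\gamma=\Lambda^{-4n}$, (7) and (8) give for some $e$
$$E(y+\theta\delta_e)-E(y)\le-\tfrac\theta2r(v)+2\theta^{1+\gamma}\Lambda^{3n}r(v)\le-\tfrac\theta4G .$$
Initially $G\le C\Lambda^2$. After $\lceil R^{13}\rceil$ steps, each using at most $R^3/2$ systems, we therefore have $G\le\mu^5$. By (5), $E'$ has a Lipschitz constant at most $1+C\Lambda/\mu\le\mu^{-2}$. Hence $\|E'(y)\|_*^2\le2\mu^{-2}G\le\mu^2$. □

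## 5 A Dual Interior Point Method

The outer iteration updates the weight pointwise. It raises the weight at once where the state is negative and lowers it slowly elsewhere. Let $K=T\lceil R^{14}\rceil$.

**Algorithm 5.1.**

Set $w_0=1$. For $k=0,\dots,K$:

1. Compute $y_k$ by Theorem 4.4 with $w=w_k$.
2. Set $m_k=w_k\big(1-\tfrac14\varphi'(y_k)\big)$.
3. Set $w_{k+1}=\max\{m_k,\ w_k+(m_k-w_k)/T,\ \mu\}$.

Return $y=y_K+\mu^{1/3}\breve y$ and $u=Ly$.

If $w_k$ is admissible, then $E'(y_k)=\langle y_k-y_{m_k},\cdot\,\rangle$. Theorem 4.4 and (6) then give
$$\|y_k\|\le C\Lambda,\qquad\|y_k-y_{m_k}\|\le\mu,\qquad\tfrac12w_k\le m_k\le\tfrac32w_k. \tag{13}$$
In particular the multipliers $m_k$ are strictly positive.

Let $\varphi^*$ be the convex conjugate of $\varphi$. We measure progress by
$$\Pi(m,w)=\frac14\int_\Omega w\,\varphi^*\Big(4\Big(1-\frac mw\Big)\Big)dt,\qquad \Pi_k=\Pi(m_k,w_k),\qquad\Psi_k=\Delta(m_k)+\Pi_k .$$
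The integrand of $\Pi$ is nonnegative and vanishes for $m=w$. As a perspective function it is jointly convex for $w>0$. Its derivative with respect to $m$ at $(m_k,w_k)$ is $-y_k$.

By (5),
$$\varphi^*(\varphi'(x))=x\varphi'(x)-\varphi(x)=\int_0^{|x|}\sigma\varphi''(\sigma)\,d\sigma\ge\gamma\varphi(x)\ge\tfrac\gamma2\mu^\gamma(|x|-\mu).$$
For admissible $w_k$ this implies
$$(w_k,|y_k|)\le\mu\Lambda+R\,\Pi_k. \tag{14}$$

**Lemma 5.2.** The weights $w_0,\dots,w_K$ are admissible, $\Psi_0\le C$, and $\int m_k\le C$. For $k<K$,
$$\Psi_{k+1}+\Pi_k/T+\tfrac14\|y_{k+1}-y_k\|^2\le\Psi_k+\mu. \tag{15}$$

*Proof.* The weight $w_0$ is admissible. By (6), $\|y_0\|\le C$, and so $\Psi_0\le C$.

Assume that $w_0,\dots,w_k$ are admissible and that (15) holds for all smaller indices. Then $\Delta(m_k)\le\Psi_0+K\mu\le C$. As $m_k\ge0$, this bounds $\|y_{m_k}\|$, and hence
$$\int m_k\le(m_k,\breve y)=\langle y_{m_k},\breve y\rangle-(y_d,\breve y)\le C .$$
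Since $\mu\le w_{k+1}\le2m_k$, the weight $w_{k+1}$ is admissible.

At each point $w_{k+1}=w_k+\theta(m_k-w_k)$ with some $\theta\in[0,1]$. By convexity, replacing $w_k$ by $w_{k+1}$ multiplies the integrand of $\Pi(m_k,\cdot)$ by at most $1-\theta$. We have $\theta\ge1/T$ except at points where the bound $\mu$ is active and $m_k<\mu$. At those points $w_k\le2\mu$, so the integrand of $\Pi_k$ is at most $\frac14w_ky_k\varphi'(y_k)\le C\Lambda\mu$. Since $C\Lambda/T$ is small, we conclude
$$\Pi(m_k,w_{k+1})\le(1-1/T)\Pi_k+\mu/2 .$$

Next, (3), convexity of $\Pi(\cdot,w_{k+1})$ and (13) give
$$\begin{aligned}
\Delta(m_k)+\Pi(m_k,w_{k+1})-\Psi_{k+1}
&\ge(m_k-m_{k+1},\,y_{m_{k+1}}-y_{k+1})+\tfrac12\|y_{m_k}-y_{m_{k+1}}\|^2\\
&=\tfrac12\|y_{m_k}-y_{k+1}\|^2-\tfrac12\|y_{m_{k+1}}-y_{k+1}\|^2\\
&\ge\tfrac14\|y_k-y_{k+1}\|^2-\mu^2 .
\end{aligned}$$
The two estimates together yield (15). □

If $\Psi$ hardly decreases over $T$ steps, then by (15) the iterates stay close together. Proposition 3.1 turns them into a feasible state, which shows that $\Psi$ was already small.

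**Proposition 5.3.** For $0\le i\le K-T$,
$$\Psi_{i+T}\le(1-R^{-13})\Psi_i+2T\mu .$$

*Proof.* Let $k$ range over $i,\dots,i+T-1$. Fix $Q\in\mathcal Q_n$, and let $\nu$ be the number of these indices with $\inf_Qy_k<-2\mu$.

By (13) the oscillation of $y_k$ on $Q$ is at most $\mu$. For each of the $\nu$ indices we thus have $y_k<-\mu$ on all of $Q$, and there (5) gives
$$w_{k+1}\ge m_k\ge(1+\mu^\gamma/8)\,w_k\ge(1+1/R)\,w_k .$$
For every index, $w_{k+1}\ge(1-1/T)w_k$. Since $(1-1/T)^T\ge\frac14$ and $|Q|\ge\mu^9/C$,
$$\Lambda\ge\int_Qw_{i+T}\ge\mu^{10}(1+1/R)^\nu/C .$$
Hence $\nu\le CR\Lambda<5^{-n}T$, and Proposition 3.1 applies to $y_i,\dots,y_{i+T-1}$.

By (15),
$$G:=\sum_k\Big(\Pi_k/T+\tfrac14\|y_{k+1}-y_k\|^2\Big)\le\Psi_i-\Psi_{i+T}+T\mu. \tag{16}$$
We have $\sum_k\|y_k-y_i\|^2\le4T^2G$. The function $\bar y$ of Proposition 3.1 therefore satisfies
$$\|\bar y-y_i\|^2\le4R^8T^2G,\qquad-2\mu\le\bar y\le\sum_k|y_k| .$$
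Insert the feasible state $\bar y+2\mu\breve y$ into (2). Using (13), $\int m_i\le C$ and $m_i\le\frac32w_i\le6w_k$, we get
$$\Delta(m_i)\le\|\bar y-y_i\|^2+6\sum_k(w_k,|y_k|)+C\mu .$$
With (14) and $\sum_k\Pi_k\le TG$ this yields
$$\Psi_i\le(4R^8T^2+6RT+T)\,G+CT\Lambda\mu\le R^{13}(G+\mu).$$
Combining this with (16) proves the assertion. □

**Theorem 5.4 (Superalgebraic Convergence for State Constraints).** Let Assumption 2.1 hold, and let all Newton systems be solved exactly. There are $\varepsilon_0>0$, depending on the data, and absolute constants $C_*,c_0>0$ with the following properties.

(i) For $\varepsilon\le\varepsilon_0$, Algorithm 5.1 with $\mu=\varepsilon^4$ returns a pair with $Ly=u$, $\min_{\overline\Omega}y>0$ and
$$\|y-y_*\|_{H^2}+\|u-u_*\|_{L_2}\le\varepsilon .$$
The number of Newton systems, including all those used to select weights, is at most
$$\exp\big(C_*(\ln\varepsilon^{-1})^{2/3}(\ln\ln\varepsilon^{-1})^{1/3}\big).$$

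(ii) Let the algorithm be run for $\varepsilon=\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$ in turn. For all sufficiently large $k$, the last pair returned within the first $k$ Newton systems satisfies
$$\|y-y_*\|_{H^2}+\|u-u_*\|_{L_2}\le\exp\Big(-c_0\frac{(\ln k)^{3/2}}{(\ln\ln k)^{1/2}}\Big).$$

*Proof.* Applying Proposition 5.3 $\lceil R^{14}\rceil$ times gives
$$\Delta(m_K)\le\Psi_K\le C\exp(-R)+2TR^{13}\mu\le R^{16}\mu .$$
By (2), (13) and (4),
$$\|y_K-y_*\|\le\mu+(2R^{16}\mu)^{1/2}\le\mu^{2/5}.$$
Hence $y\ge\mu^{1/3}-C\mu^{2/5}>0$, and the error of $(y,u)$ is at most $C\mu^{1/3}\le\mu^{1/4}=\varepsilon$. By Theorem 4.4 the number of Newton systems is at most
$$(K+1)R^{16}\le R^{33}\le\exp\big(99\,\Lambda^{2/3}(\ln\Lambda)^{1/3}\big).$$
Since $\Lambda=4\ln\varepsilon^{-1}$, this proves (i).

For (ii), let $\varepsilon$ be the asserted bound. It is reached after $O(\ln\varepsilon^{-1})$ runs. By (i), the logarithm of their total number of systems is at most
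$$2C_*(\ln\varepsilon^{-1})^{2/3}(\ln\ln\varepsilon^{-1})^{1/3}\le3C_*c_0^{2/3}\ln k$$
for large $k$. This is at most $\ln k$ if $c_0$ is small enough. □

**Remark 5.5.** Apart from Newton systems, the method uses pointwise operations, integrals, and linear algebra with matrices of order at most five, done separately on each patch. The number of patches is polynomial in $1/\varepsilon$, and this local work is not counted in Theorem 5.4.

## 6 Conclusion

For the elliptic model problem under Assumption 2.1, accuracy $\varepsilon$ can be reached in function space with $\varepsilon^{-o(1)}$ control reduced Newton systems. The proof needs neither strict complementarity nor regularity of the multiplier or the active set. It rests on the locality of $L$ and on the embedding of the state space into Hölder continuous functions.

The result is asymptotic. The parameters were chosen to keep the proof short and are far too conservative for computation. We have not proved linear convergence, and whether it can be achieved for this problem remains open.
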